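\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\LARGE Simultaneous Integral Theorems and\\[4pt] the Choice of Cyclic Function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ho and Walker replaced the sine in Fourier's integral theorem by a general periodic, or cyclic, function, and proposed choosing this function to suit the density being estimated. Such a choice requires the theorem to hold for a whole class of cyclic functions outside a single null set. We prove theorems of this kind in every dimension and for every function in $L^p$, $1<p<\infty$, with no assumption of smoothness or product structure. For the class with modulus of continuity $\omega$, the one-dimensional theorem holds on $L^2$ if and only if $\int_0\omega(t)\,dt/(t\log(1/t))<\infty$. In higher dimensions Dini's condition suffices on $L^2$, and its logarithmic exponent is sharp. The Monte Carlo density estimators on $\R^d$ are consistent almost everywhere, uniformly over the class, if and only if $\int_0\omega(t)\log^{d-1}(1/t)\,dt/t<\infty$. Without a restriction on the class, the function that minimizes the second moment can have unbounded bias at almost every point of an interval, even for a continuous density.
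\end{abstract}

\section{Introduction}

Fourier's integral theorem recovers a function $m$ on $\R^d$ as the limit, when $R\to\infty$, of
\begin{equation}\label{mR}
m_{R,\phi}(y)=\int_{\R^d}\prod_{i=1}^d\frac{\phi(R(y_i-x_i))}{y_i-x_i}\,m(x)\,dx,
\end{equation}
where $\phi(t)$ is $\phi_0(t)=\sin(t)/\pi$. For $m\in L^p$, $1<p<\infty$, the limit holds almost everywhere. This is the theorem of Carleson and Hunt \cite{Car,Hunt}, extended to several variables by Fefferman and Sj\"olin \cite{Fef1,Sjo}.

Ho and Walker \cite{HW} replaced $\phi_0$ by a real cyclic ($2\pi$-periodic) function satisfying
\begin{equation}\label{con}
\int_0^{2\pi}\phi(t)\,dt=0,\qquad \int_\R\frac{\phi(t)}{t}\,dt=1.
\end{equation}
Using Riemann sums, they obtained convergence when $m$ is a product or a sum of smooth univariate functions. If $X_1,\dots,X_n$ are independent with density $m$, then \eqref{mR} is the mean of the Monte Carlo estimator
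\[
\widehat m_{R,\phi}(y)=\frac1n\sum_{\nu=1}^n\prod_{i=1}^d\frac{\phi(R(y_i-X_{\nu i}))}{y_i-X_{\nu i}},
\]
which for $\phi=\phi_0$ is the sinc estimator \cite{Davis,GHU}.

Their programme rests on two expectations. The product kernel should reproduce any dependence in $m$. The bias should also be insensitive to $\phi$, so that $\phi$ can be selected to reduce the variance. The selected function depends on $m$, $y$ and $R$, and in practice on the data. A theorem about one fixed $\phi$ cannot justify such a selection. What is needed is a \emph{simultaneous} integral theorem for a class $\Phi$:
\begin{equation}\label{sim}
\lim_{R\to\infty}\ \sup_{\phi\in\Phi}|m_{R,\phi}(y)-m(y)|=0\qquad\text{for almost every }y.
\end{equation}

We study \eqref{sim} for the class $\Phi_\omega$ of cyclic functions with modulus of continuity $\omega$ and bounded kernel $\phi(t)/t$. The answers involve the conditions
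\begin{equation}\tag{$D_a$}
\int_0^{1/2}\frac{\omega(t)}{t}\Big(\log\frac1t\Big)^{a-1}dt<\infty .
\end{equation}
Thus $(D_1)$ is Dini's condition. The modulus $(\log(1/t))^{-b}$ satisfies $(D_a)$ exactly when $b>a$, and $(\log\log(1/t))^{-b}$ satisfies $(D_0)$ exactly when $b>1$. We prove the following.
\begin{itemize}
\item For $d=1$, \eqref{sim} holds for all $m\in L^2$ if and only if $(D_0)$ holds.
\item For $d\ge2$, it holds for all $m\in L^2$ under $(D_1)$. It fails for a continuous density if $\omega(t)\log(1/t)$ is unbounded near zero.
\item For every $d$ and $1<p<\infty$, it holds for all $m\in L^p$ under $(D_d)$. This condition is also necessary and sufficient for the estimators to be consistent uniformly over $\Phi_\omega$.
\item The unrestricted optimal function of \cite{HW} can make \eqref{mR} diverge almost everywhere on an interval, for a continuous density.
\end{itemize}

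The Fourier transform of $\phi(t)/t$ is a step function whose jumps are multiples of the Fourier coefficients of $\phi$. When these are absolutely summable, convergence for that fixed $\phi$ follows from \cite{Car,Hunt,Fef1} by superposition. The closest earlier result on simultaneous convergence is Oberlin's maximal multiplier theorem \cite{Ob}, derived from the variation norm Carleson theorem \cite{OSTTW}. It is one-dimensional and requires the coefficients to lie in $\ell^r$ for some $r<\min(p,2)$. A H\"older condition of order below $1/2$ does not guarantee this when $p$ is near 1, and a logarithmic modulus does not guarantee it for any $p$. In several variables, variation estimates are known for the dilates of one polytope \cite{Dab}. A cyclic function produces boxes of infinitely many shapes, so Fefferman's divergence theorem for rectangular sums \cite{Fef2} becomes an obstacle.

Our upper bounds use \cite{OSTTW}, the cone decomposition of \cite{Fef1}, and sparse domination \cite{LO}. Counting exceptional frequencies and paying for them with an exponential estimate goes back to \cite{Car}. Logarithmic bounds for the maximum of many singular operators are studied in \cite{CGHS,GHS,KL}, and we use the sparse argument of \cite{KL}. Our counterexample for $d\ge2$ adapts the function of \cite{Fef2}. Repeating a rare event over many scales, as we do for $d=1$, is also a feature of the lower bounds in \cite{CGHS,KL}. To reach the exact condition $(D_0)$ we nest such events inside one another.

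Section~\ref{s2} states the integral theorems and their converses. Section~\ref{s3} treats optimal and data-driven cyclic functions. Section~\ref{s4} records what remains open, and the Appendix contains the longer proofs.

\section{Integral Theorems}\label{s2}

We write $\mathcal Ff(\xi)=\int f(x)e^{-\ii\xi\cdot x}dx$. The \emph{projection} onto a set is the Fourier multiplier given by its indicator. The uncentred Hardy--Littlewood maximal operator on $\R$ is $M$, and $M_sg=(M|g|^s)^{1/s}$. A superscript $i$ means that it acts in $x_i$. The torus $\T=\R/2\pi\Z$ carries normalized measure. Constants in $\lesssim$ may depend on $d$ and on fixed exponents.

\subsection{Convergence outside a single null set}

\begin{definition}
A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. For a cyclic function $\psi$ put
\[
\|\psi\|_\omega=\max\Big\{\sup_{t\ne0}\frac{|\psi(t)|}{|t|},\ \sup_{s\ne t}\frac{|\psi(s)-\psi(t)|}{\omega(|s-t|)}\Big\}.
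\]
The class $\Phi_\omega$ consists of the cyclic functions satisfying \eqref{con} and $\|\phi\|_\omega\le1$. We set $T_\omega f=\sup_{R>0}\sup_{\phi\in\Phi_\omega}|f_{R,\phi}|$.
\end{definition}

Note that $\|\phi_0\|_\omega\le2/\pi$. The bound 1 in the definition can be replaced throughout by any larger constant.

\begin{lemma}\label{basic}
Let $\psi$ be cyclic with mean zero and $\|\psi\|_\omega\le1$. Then $\mathcal L(\psi)=\int\psi(t)\,dt/t$ converges. The Fourier transform of $\psi(t)/t$ is bounded by an absolute constant and equals $\mathcal L(\psi)$ on $(-1,1)$. Moreover $\phi_0+c(\psi-\mathcal L(\psi)\phi_0)\in\Phi_\omega$ whenever $|c|$ is less than a suitable absolute constant.
\end{lemma}

\begin{proof}
The transform has bounded $L^2$ norm, and its derivative $-\ii\mathcal F\psi$ is supported on $\Z\setminus\{0\}$. It is therefore constant on each complementary interval, and bounded. For $|\xi|\le1/2$ the functions $\psi(t)e^{-\ii\xi t}$ have uniformly bounded primitives, so the Fourier integral converges uniformly there. This identifies the value on $(-1,1)$. The last assertion follows from $\|\phi_0\|_\omega\le 2/\pi$.
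\end{proof}

\begin{theorem}\label{main}
The simultaneous integral theorem \eqref{sim} holds for $\Phi_\omega$ in each of these cases:
\begin{enumerate}
\item[(a)] $m\in L^p(\R^d)$ with $1<p<\infty$, and $\omega$ satisfies $(D_d)$;
\item[(b)] $m\in L^2(\R^d)$, and $\omega$ satisfies $(D_1)$;
\item[(c)] $d=1$, $m\in L^2(\R)$, and $\omega$ satisfies $(D_0)$.
\end{enumerate}
The operator $T_\omega$ is bounded on $L^p$ in case (a), bounded on $L^2$ in case (b), and of weak type $(2,2)$ in case (c).
\end{theorem}

The idea is to treat all cyclic functions of a given degree at once by duality. Fix integers $N_i\ge4$ and $\tau\in[\frac14,\frac12]^d$. For $k\in\Z^d$ let $\Delta_{k,R}$ be the projection onto the box $\prod_i[Rk_i,R(k_i+\tau_i)]$, and put
\[
Z_Rf(x,\theta)=\sum_{k:\ 0<|k_i|\le N_i\ \forall i}e^{\ii k\cdot\theta}\Delta_{k,R}f(x),\qquad\theta\in\T^d .
\]
Fix a smooth probability density $\rho$ supported in $[\frac14,\frac12]$. Let $\overline Z_R$ be the average of $Z_R$ over $\tau$ with respect to $\rho^{\otimes d}$.

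\begin{proposition}\label{max}
The following bounds hold uniformly in $\tau$.
\begin{enumerate}
\item[(a)] If $1<s<p<\infty$ and all $N_i=N$, then $\big\|\sup_R\|Z_Rf\|_{L^s(\T^d)}\big\|_p\lesssim(\log N)^d\|f\|_p$.
\item[(b)] $\big\|\sup_R\|Z_Rf\|_{L^2(\T^d)}\big\|_2\lesssim\big(\prod_i\log N_i\big)\|f\|_2$.
\item[(c)] If $d=1$, then $\big\|\sup_R\|\overline Z_Rf\|_{L^2(\T)}\big\|_{L^{2,\infty}}\lesssim(\log\log N_1)\|f\|_2$.
\end{enumerate}
\end{proposition}

The proposition is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma~\ref{basic}, if $\mathcal Ff\in C_c^\infty$ and $R$ is large, then $f_{R,\phi}=f$ for all $\phi\in\Phi_\omega$. Such $f$ are dense, so it suffices to bound $T_\omega$. Define
\[
\eta(t)=\int e^{\ii\tau t}\rho(\tau)\,d\tau,\qquad \kappa(t)=\frac{1-\eta(t)}{t},\qquad \kappa_R(t)=R\kappa(Rt).
\]
Then $\phi(t)/t=\phi(t)\kappa(t)+\phi(t)\eta(t)/t$. The second term is at most $|\eta(t)|$ in modulus, and $\eta$ is a Schwartz function. Each occurrence of it in the product kernel is thus controlled by an operator $M^i$. It remains to treat the kernel $\prod_i\phi(t_i)\kappa(t_i)$ in dimensions at most $d$.

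In one variable, $\Delta_{k,R}$ has kernel $e^{\ii kRt}(e^{\ii\tau Rt}-1)/(2\pi\ii t)$, whose average over $\tau$ is $\ii e^{\ii kRt}\kappa_R(t)/2\pi$. Hence, for a trigonometric polynomial $P$ with frequencies $0<|k_i|\le N_i$, and with $1/s+1/s'=1$,
\begin{equation}\label{dual}
\Big|\int P(Rt)\prod_i\kappa_R(t_i)\,f(x-t)\,dt\Big|\le(2\pi)^d\,\|P\|_{L^{s'}(\T^d)}\|\overline Z_Rf(x,\cdot)\|_{L^s(\T^d)} .
\end{equation}
Let $P_j$ be the Jackson mean of $\phi$ of degree at most $n_j$. It has mean zero, and $\|\phi-P_j\|_\infty\lesssim\omega(1/n_j)$.

For (a), take $n_j=2^{2^j}$ and telescope $P_j^{\otimes d}$. By \eqref{dual} and Proposition~\ref{max}(a), the operator norm is at most a constant times $1+\sum_j2^{dj}\omega(2^{-2^j})$. For (b), use the same $n_j$ and telescope in each variable separately. The bound is then $(1+\sum_j2^j\omega(2^{-2^j}))^d$. For (c), take $n_j=2^{2^{2^j}}$. Since $L^{2,\infty}$ is normable, the bound is $1+\sum_j2^j\omega(1/n_j)$. By Cauchy condensation, the three series converge exactly under $(D_d)$, $(D_1)$ and $(D_0)$, respectively.
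\end{proof}

\subsection{Sharpness and the role of dependence}

\begin{theorem}\label{neg}
Suppose that $d=1$ and $(D_0)$ fails, or that $d\ge2$ and $\limsup_{t\to0}\omega(t)\log(1/t)=\infty$. Then there is a continuous, compactly supported density $m$ such that, for almost every $y\in[0,1]^d$, some $\phi\in\Phi_\omega$ satisfies
\[
\limsup_{R\to\infty}|m_{R,\phi}(y)|=\infty .
\]
\end{theorem}

The proof is in the Appendix. Two examples show the scope of the theorems.

\begin{example}[H\"older functions and bounded variation]\rm
Let $m\in L^p(\R^d)$, $1<p<\infty$, and take $\omega(t)\asymp(\log(1/t))^{-d-1}$ near zero. Outside one null set, \eqref{mR} converges to $m(y)$ for every H\"older cyclic function with \eqref{con} and $\phi(t)=O(|t|)$, whatever its exponent. The same holds with bounded variation in place of the H\"older condition. Indeed, \eqref{dual} uses only an $L^{s'}$ norm, and in this case $\|\phi-P_j\|_{s'}=O(n_j^{-1/s'})$.
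\end{example}

\begin{example}[Dependence]\rm
Let $d\ge2$ and $\omega(t)\asymp(\log(1/t))^{-b}$ with $0<b<1$. By Theorem~\ref{main}(c), \eqref{sim} holds for every square integrable density with independent coordinates. By Theorem~\ref{neg}, it fails for some continuous density with dependent coordinates. For $b>1$ it holds for all square integrable densities.
\end{example}

The following lemma combines cyclic functions of different scales. It is used in both exact converses.

\begin{lemma}\label{glue}
Let $a\ge1$, $\delta_0\le1/2$ and $0<\delta_{j+1}\le\delta_j^2$. If $\sum_j2^{aj}\omega(\delta_j)=\infty$, there are $c_j\ge0$ such that
\[
\sum_j2^{aj}c_j=\infty,\qquad \sum_jc_j\min(1,u/\delta_j)\lesssim\omega(u)\quad(u>0).
\]
\end{lemma}

\begin{proof}
Let $c_j=\omega(\delta_j)-\omega(\delta_{j+1})$ if this is at least $4^{-aj}$, and $c_j=0$ otherwise. Interchanging sums shows that the first series diverges, since the discarded terms have a finite total. In the second series, the terms with $\delta_j\le u$ total at most $\omega(u)$. If other nonzero terms exist, let $l$ be the largest of their indices. Then
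\[
\sum_{j<l}c_j/\delta_j\le1/\delta_{l-1}\le\delta_{l-1}/\delta_l\lesssim4^{-al}/\delta_l\le c_l/\delta_l .
\]
Finally $c_lu/\delta_l\le\omega(u)$ by concavity.
\end{proof}

\section{Optimal Functions}\label{s3}

\subsection{Minimizing the second moment}

Let $d=1$. Consider the criterion of \cite{HW} at a general point $y$ and scale $R$: minimize $\int(\phi(t)/t)^2m(y-t/R)\,dt$ subject to \eqref{con}. For $0<|s|<\pi$ and $t_l=s+2\pi l$, put
\[
\alpha_m(s)=\sum_{l\in\Z}\frac{m(y-t_l/R)}{t_l},\qquad \beta_m(s)=\sum_{l\in\Z}\frac{m(y-t_l/R)}{t_l^2}.
\]
For $m\equiv1$ these are $\alpha(s)=\frac12\cot(s/2)$ and $\beta(s)=\frac14\sin^{-2}(s/2)$. The criterion is $\int_{-\pi}^\pi\phi^2\beta_m$, and the constraints are $\int\phi=0$ and $\int\phi\alpha=1$. As in \cite{HW}, the minimizer is
\[
\phi^*=\phi^*_{y,R}=(\lambda_1+\lambda_2\alpha)/\beta_m ,
\]
with $\lambda_1,\lambda_2$ determined by the constraints. Through $\beta_m$, it copies the local oscillation of $m$. This can ruin the bias in cases where the sine converges by Carleson's theorem.

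\begin{theorem}\label{opt}
There is a continuous, compactly supported density $m$, positive on $[0,1]$, such that $\liminf_{R\to\infty}m_{R,\phi^*_{y,R}}(y)=-\infty$ for almost every $y\in[0,1]$.
\end{theorem}

\begin{proof}
Multiplying $m$ by a constant does not change $\phi^*$, so we ignore normalization. Let $\mathcal P$ be the set of nonnegative continuous functions that vanish outside $(-3,3)$ and are positive on $[0,1]$. It is a Baire space in the uniform norm. For $y\in(0,1)$ and $R\ge4\pi$, the ratio $\beta_m/\beta$ lies between positive constants, and
\[
m_{R,\phi^*}(y)=\int_{-\pi}^\pi\phi^*\alpha_m
\]
is locally bounded in $R$. This integral is continuous under bounded almost everywhere convergence of functions supported in $[-3,3]$ with a common positive lower bound on $[0,1]$.

Consequently, for each $A$, the following condition defines an open subset of $\mathcal P$: the inequality $\inf_{R\ge4\pi}m_{R,\phi^*}(y)<-A$ holds on a subset of $[0,1]$ of measure greater than $1-1/A$. It suffices to prove that this open set is dense. Fix a Lipschitz $m_0\in\mathcal P$ and $0<\epsilon<1/2$, on which constants may now depend. By the same continuity, it is enough to verify the condition for $m=m_0(1+\epsilon f)$ with some measurable $|f|\le1$.

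Let $r_j(x)$ be $1$ or $-1$ according as the $j$th binary digit of $x$ is $0$ or $1$. For large $L$ take $f=\prod_{j\le8^L}r_{3jL}$ on $[0,1)$, and $f=0$ elsewhere. For all $y\in[0,1]$ outside a set of measure $o(1)$, there is $j<8^L$ such that digit $3jL$ of $y$ is 1 and the next $2L$ digits are 0. Fix such $y$ and $j$, and put $R=2\pi\,2^{3jL+L}$. Write $f=W\psi$, where $W$ contains the first $j$ factors and the cutoff to $[0,1)$. Then $\psi$ is constant along each progression $y-t_l/R$.

Let $Q\ni y$ be the dyadic interval of length $2^{1-3jL}$. The function $W$ equals a sign $\sigma$ on its left half and $-\sigma$ on its right half. Each half contains $2^L$ points of the progression, and $y$ is within $2\pi2^{-L}/R$ of the midpoint. Put $u(s)=\sigma\psi(y-s/R)$. This takes values $\pm1$, has mean zero and has period $O(4^{-L})$. It therefore tends weakly to zero as $L\to\infty$.

The partial sums of $W$ along the progression are $O(2^L)$. By Abel summation, the points outside $Q$ contribute $O(1)$ to $\alpha_{m_0f}$. Also $\alpha_{m_0}=O(1/|s|)$, because $m_0$ is Lipschitz with compact support. Summing over the points in $Q$ gives
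\[
\alpha_m=\frac{\epsilon\,m_0(y)L\log2}{\pi}\,u+O\Big(\frac1{|s|}\Big),\qquad
\frac{\beta_m}{m_0(y)\beta}=1+\epsilon ug+o(1),\qquad g=\frac1\beta\sum_l\frac{\operatorname{sgn}t_l}{t_l^2}.
\]
The $o(1)$ holds for each $s\ne0$, and the ratio lies in $[\frac14,2]$ for large $L$. All of this is uniform in the chosen $y$. The function $g$ is odd, $|g|\le1$, and pairing $l$ with $-l-1$ shows that $g>0$ on $(0,\pi)$.

After rescaling the multipliers, we have
\[
\phi^*=q\cdot\big(\lambda_1(1-\cos s)+\lambda_2\sin s\big),\qquad q=\frac{1-\epsilon ug}{1-\epsilon^2g^2}+o(1).
\]
The weak limit of $q$ is even and positive. The constraints therefore give $\lambda_1\to0$ and $\lambda_2\to\lambda>0$. Thus $|\phi^*(s)|\lesssim|s|$ and
\[
\int_{-\pi}^{\pi}\phi^*u\ \longrightarrow\ -\epsilon\lambda\int_{-\pi}^\pi\frac{g(s)\sin s}{1-\epsilon^2g(s)^2}\,ds<0 .
\]
Hence $m_{R,\phi^*}(y)\le-cL$ for some $c>0$ and all large $L$, as required.
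\end{proof}

\subsection{Choosing the function from the data}

The next theorem determines the classes $\Phi_\omega$ within which every rule for selecting $\phi$ is consistent. Call a sequence $R_n$ admissible if $R_n\to\infty$ and $R_n^d/n\to0$.

\begin{theorem}\label{mc}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $(D_d)$ holds and that the density $m$ lies in $L^p(\R^d)$ for some $p>1$. Then for almost every $y$, and every admissible sequence,
\[
\E\sup_{\phi\in\Phi_\omega}|\widehat m_{R_n,\phi}(y)-m(y)|\to0 .
\]
\item[(b)] If $(D_d)$ fails, there is an admissible sequence such that $\sup_{\phi\in\Phi_\omega}|\widehat m_{R_n,\phi}(y)|\to\infty$ in probability whenever $m$ is bounded and is bounded away from zero near $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $R=R_n$, $v=n/R^d$, $Y_\nu=R(y-X_\nu)$ and $K_\phi(t)=\prod_i\phi(t_i)/t_i$. Then $v\to\infty$ and $\widehat m_{R,\phi}(y)=v^{-1}\sum_\nu K_\phi(Y_\nu)$.

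(a) Theorem~\ref{main}(a) controls the bias. At almost every $y$, the iterated maximal function $M^1\cdots M^dm$ is finite. Fix such a point and let constants depend on it. For $l\in\Z^d$ put $\sigma(l)=\sum_il_i$ and $B_l=\{t:2^{l_i}\le|t_i|<2^{l_i+1}\ \forall i\}$. Then $n\,\mathbb P(Y_1\in B_l)\lesssim v2^{\sigma(l)}$. The expected supremum of the centred estimator is at most $\sum_le_l$, where
\[
e_l=\E\sup_\phi\Big|\frac1v\sum_\nu\big((K_\phi\one_{B_l})(Y_\nu)-\E(K_\phi\one_{B_l})(Y_\nu)\big)\Big| .
\]
The size of $K_\phi$ gives $e_l\lesssim\prod_i\min(1,2^{l_i})$.

For a second bound, approximate $\phi^{\otimes d}$ within $O(\omega(1/N))$ by a polynomial with $O(N^d)$ bounded coefficients. For each frequency $k$, the sum formed from $e^{\ii k\cdot t}\one_{B_l}(t)/\prod_it_i$ has variance $O(1/(v2^{\sigma(l)}))$. Hence
\[
e_l\lesssim\omega(1/N)+N^d(v2^{\sigma(l)})^{-1/2}.
\]
With $N=\lceil(v2^{\sigma(l)})^{1/(4d)}\rceil$, this shows that $e_l\to0$ for each $l$.

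Let $|l|=\sum|l_i|$. If $\sigma(l)\le|l|/2$, the first bound is $O(2^{-|l|/4})$. Otherwise the second is $O(\omega(2^{-|l|/(8d)})+2^{-|l|/8})$ for $v\ge1$. These bounds are summable over $\Z^d$ by $(D_d)$, and dominated convergence proves (a).

(b) Apply Lemma~\ref{glue} with $a=d$ and $1/\delta_j=n_j=2^{2^j}$. Let $v\to\infty$ so slowly that $R=(n/v)^{1/d}\to\infty$ and
\begin{equation}\label{slow}
\sum_{j:\ v^3\le n_j\le R}2^{dj}c_j\to\infty .
\end{equation}
Let $S=\sup_\phi|\widehat m_{R,\phi}(y)|$. Since $\sup_\phi|K_\phi|\in L^2$, the Efron--Stein inequality gives $\operatorname{Var}S\lesssim\|m\|_\infty/v$. It is thus enough to prove that $\E S\to\infty$.

The derivative of the estimator at $\phi_0$, in a direction $\psi$ of mean zero, is
\[
\Lambda(\psi)=\frac1v\sum_\nu H_\psi(Y_\nu),\qquad H_\psi(t)=\sum_i\frac{\psi(t_i)}{t_i}\prod_{l\ne i}\frac{\phi_0(t_l)}{t_l}.
\]
The estimator is a polynomial of degree at most $d$ along the segment in Lemma~\ref{basic}, and $|\Lambda(\phi_0)|\le dS$. Therefore $|\Lambda(\psi)|\lesssim\|\psi\|_\omega S$.

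Take $N=n_j$ in the range of \eqref{slow}. For integers $N\le a<2N$, let $b_{j,a}$ be the cyclic extension of $\sin(2\pi Nt)\one_{[a/N,(a+1)/N]}(t)$. Put
\[
D=\{t\in[1,N^{1/(2d)}]^d:\ b_{j,a}(t_1)\ne0,\ \sin t_i<0\text{ for }i\ge2\}.
\]
On $D$ only the first term of $H=H_{b_{j,a}}$ is nonzero, so $\int_D|H|\gtrsim(\log N)^d/N$. For large $n$, the density of $Y_1$ is comparable to $R^{-d}$ on $D$, with constants depending on $m$ and $y$. Since $|D|\le N^{-1/2}\le v^{-3/2}$, we then have $\mathbb P(Y_1\in D)\le1/n$.

Independent, identically distributed integrable variables satisfy $\E\max_\nu|\zeta_\nu|\lesssim\E|\sum_\nu\zeta_\nu|$, by symmetrization and L\'evy's inequality. Restricting the maximum to the event that exactly one $Y_\nu$ lies in $D$, we obtain
\[
\E|\Lambda(b_{j,a})|\gtrsim\frac nv\,\E\big[(|H|\one_D)(Y_1)\big]\gtrsim\frac{(\log N)^d}{N}.
\]
Now form $\psi=\sum_jc_j\sum_a\pm b_{j,a}$ over the range of \eqref{slow}, using the signs of $\Lambda(b_{j,a})$. Each inner sum has mean zero, vanishes on $[-1,1]$, is bounded by 1 and is $2\pi n_j$-Lipschitz. Lemma~\ref{glue} gives $\|\psi\|_\omega\lesssim1$. So $\E S\gtrsim\E\Lambda(\psi)$, which is at least a constant times the sum in \eqref{slow}.
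\end{proof}

\section{Discussion}\label{s4}

Within a class satisfying $(D_d)$, both expectations behind \cite{HW} are justified at the level of consistency. The cyclic function may be chosen in any way, and the product kernel recovers every density in $L^p$, $p>1$, almost everywhere. Larger classes can fail in two ways. The bias can diverge, as in Theorems~\ref{neg} and~\ref{opt}, where the densities are very irregular. The cyclic function can also fit the noise, as in Theorem~\ref{mc}(b), which applies even to a Gaussian density.

Some thresholds for the bias remain undetermined. For $d\ge2$ and $m\in L^2$, we have not settled moduli that fail $(D_1)$ but are $O(1/\log(1/t))$. For $1<p<2$, we do not claim that $(D_d)$ is necessary for \eqref{sim}. Theorem~\ref{main} cannot extend to $p=1$, by Kolmogorov's example for the sine. Finally, the cyclic function in Theorem~\ref{neg} depends on the point, so that theorem makes no assertion about a function fixed in advance.

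\section{Appendix}

We use two results from the literature.

\medskip\noindent\textbf{Variation norm Carleson theorem} \cite[Theorem 1.2]{OSTTW}. Let $1<p<\infty$ and $r>\max(2,p')$. For $h$ on $\R$, let $h_J$ be its projection onto $J$. Then $\sup(\sum_l|h_{J_l}|^r)^{1/r}$, with the supremum taken pointwise over families of disjoint intervals, has $L^p$ norm $O(\|h\|_p)$. In particular the Carleson operator $\sup_J|h_J|$ is bounded on $L^p$.

\medskip\noindent\textbf{Sparse domination} \cite[Corollary 5.1]{LO}. Let $T$ be sublinear and bounded on $L^s(\R)$. Suppose that for every interval $Q$ and all $x,x'\in Q$,
\begin{equation}\label{grand}
|T(g\one_{\R\setminus3Q})(x)-T(g\one_{\R\setminus3Q})(x')|\lesssim\inf_QM_sg .
\end{equation}
Then for compactly supported $g\in L^s$ we have $|Tg|\lesssim\sum_{Q\in\mathcal S}\langle g\rangle_{Q}\one_Q$ almost everywhere. Here $\langle g\rangle_{Q}^s=|Q|^{-1}\int_Q|g|^s$, and the intervals $Q\in\mathcal S$ have disjoint subsets $E_Q$ with $|E_Q|\ge|Q|/6$. The constant depends only on $s$ and on the constants in the hypotheses.

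\subsection{Two estimates in one variable}

\begin{lemma}\label{tail}
For such $T$ and $g$, and all $q\ge2s$, we have $\int_{\{M_sg\le1\}}|Tg|^q\le(Cq)^q\|g\|_s^s$.
\end{lemma}

\begin{proof}
We argue as in \cite{KL}. Let $h_l$ be the sum of $\one_Q$ over those $Q\in\mathcal S$ with $2^{-l-1}<\langle g\rangle_Q\le2^{-l}$. On $\{M_sg\le1\}$ we have $|Tg|\lesssim\sum_{l\ge0}2^{-l}h_l$. For $u\ge0$, the sets $E_Q$ give $\int h_lu\le6\int_{\{M_sg>2^{-l-1}\}}Mu$. The norm of $M$ on $L^{q'}$ is $O(q)$, so $\|h_l\|_q\lesssim q(2^{ls}\|g\|_s^s)^{1/q}$. Now sum over $l$.
\end{proof}

Fix $1<s<\infty$ and $N\ge4$. Let $F$ be a function on $\R$ with values in $L^s(\T^{d-1})$, which means $\mathbb C$ when $d=1$. For a kernel $w$ define
\[
W_R[w]F(x)=\sum_{0<|k|\le N}e^{\ii k\theta}\int w(x-u)e^{\ii kR(x-u)}F(u)\,du\ \in L^s(\T^d).
\]
We write $\|\cdot\|$ for the $L^s$ norms on tori. The one-dimensional $Z_R$ corresponds to $w(t)=(e^{\ii\tau Rt}-1)/(2\pi\ii t)$, and $\overline Z_R$ to $w=\ii\kappa_R/2\pi$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Let $Z_R^\ell$ be obtained from $Z_R$ by multiplying its kernel by $\chi(t/\ell)$.

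\begin{lemma}\label{riem}
The following statements hold uniformly in $N$, $R$ and $\tau$.
\begin{enumerate}
\item[(a)] Suppose $|w'(t)|\lesssim\min(R^2,t^{-2})$ and $F$ vanishes on $3Q$. Then $\|W_R[w]F(x)\|$ varies by $O(\inf_QM_s\|F\|)$ as $x$ ranges over $Q$.
\item[(b)] If $F$ has compact support, $\ell\ge1/R$ and $q\ge2s$, then
\[
\int_{\{M_s\|F\|\le1\}}\|Z_R^\ell F\|^q\le(Cq)^q\int\|F\|^s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $|v(u)|\le b(u-x_0)$, where $b$ is even and nonincreasing on $[0,\infty)$, with $\int b\lesssim1$ and $b(0)\lesssim R$. Then
\begin{equation}\label{rs}
\Big\|\sum_{0<|k|\le N}e^{\ii k\theta}\int v(u)F(u)e^{-\ii kRu}\,du\Big\|\lesssim M_s\|F\|(x_0).
\end{equation}
Indeed, the integrals are the Fourier coefficients of the Riemann sum $\frac{2\pi}R\sum_l(vF)(\frac{\theta+2\pi l}R)$. The restriction to $0<|k|\le N$ is uniformly bounded on $L^s$ by M. Riesz's theorem. The corresponding Riemann sum of $b$ is $O(1)$. H\"older's inequality therefore bounds the $s$th power of the left side by $C\int b(u-x_0)\|F(u)\|^sdu$.

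For (a), the factor $e^{\ii kRx}$ only translates $\theta$, so it does not affect the norm. Apply \eqref{rs} with $v(u)=(w(x-u)-w(x'-u))\one_{\R\setminus3Q}(u)$, any $x_0\in Q$, and $b(t)=C|Q|\min(R^2,(|Q|+|t|)^{-2})$.

For (b), observe that $W_R[\kappa_R]F(x)$ is the restriction to frequencies $0<|k|\le N$ of
\[
\theta\mapsto2\pi\sum_l\kappa(2\pi l-\theta)\,F\big(x-(2\pi l-\theta)/R\big).
\]
For $|\theta|\le\pi$ the weights are $1/l+O(l^{-2})$ if $l\ne0$, and $O(1)$ if $l=0$. By the discrete Hilbert transform and Fubini's theorem, $W_R[\kappa_R]$ is bounded on $L^s$. The same holds for $w(t)=\kappa_R(t)\chi(t/\ell)$, which is an integrable superposition of modulations of $\kappa_R$. This $w$ also satisfies the hypothesis of (a).

Write $F=\|F\|e$ with $\|e\|\le1$, and apply Lemma~\ref{tail} to $g\mapsto\|W_R[w](ge)\|$. This proves the desired bound for $w$. Finally, $2\pi\ii$ times the kernel defining $Z_R^\ell$ is
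\[
e^{\ii\tau Rt}w(t)-w(t)+\eta(Rt)\chi(t/\ell)(e^{\ii\tau Rt}-1)/t .
\]
The first term reduces to the second on modulating $F$. The third contributes $O(M_s\|F\|)$ by \eqref{rs}, and the weak type bound for $M_s$ handles it.
\end{proof}

\subsection{Proof of Proposition \ref{max}(b) and (c)}

Let $\mathcal A$ be the set of vectors $a$ with $a_i\in\{k_i,k_i+\tau_i\}$ and $0<|k_i|\le N_i$. Then $\frac12\le|a_i|\le2N_i$. Let $S_{a,R}$ be the projection onto $\{\xi:\max_i\xi_i/a_i<R\}$. Since $k_i$ and $k_i+\tau_i$ have the same sign, $\Delta_{k,R}$ is a signed sum of $2^d$ of these operators. Each $a$ is used for exactly one $k$.

Order the variables so that $N_1\le\dots\le N_d$, and put $S^*f=\sup_{a,R}|S_{a,R}f|$. We first prove that
\begin{equation}\label{rays}
\|S^*f\|_2\lesssim\Big(\prod_{l\ge2}\log N_l\Big)\|f\|_2 .
\end{equation}
Find the largest $\xi_i/a_i$ by comparing index 2 with index 1, then index 3 with the winner, and so on. Fix one of the $2^{d-1}$ sequences of outcomes. Let $i$ be its final winner, and let $\Gamma_a$ be the cone of $\xi$ that produce it. On $\Gamma_a$, the operator $S_{a,R}$ is a partial Fourier integral in $x_i$. We must therefore bound $\sup_a\mathcal C_if_{\Gamma_a}$, where $\mathcal C_i$ is the Carleson operator in $x_i$ and the subscript on $f$ denotes projection.

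The comparison that introduces index $l$ defines a half-plane in $\xi_l$ and one fixed earlier coordinate. As $a$ varies, its boundary lines cut that plane into $O(N_l^2)$ sectors. Group consecutive sectors dyadically, as in the Rademacher--Menshov argument. This gives $O(\log N_l)$ partitions, and every half-plane is a disjoint union of at most four cells from each. Intersecting over $l$ gives $O(\prod_{l\ge2}\log N_l)$ partitions $\mathcal P$ of $\R^d$ such that
\[
\sup_a\mathcal C_if_{\Gamma_a}\lesssim\sum_{\mathcal P}\Big(\sum_{\Omega\in\mathcal P}|\mathcal C_if_\Omega|^2\Big)^{1/2}.
\]
The theorems of Carleson and Plancherel now give \eqref{rays}.

For $2^j\le R<2^{j+1}$, all the boxes lie in the slab $2^{j-1}\le|\xi_1|\le2^{j+2}N_1$. Let $f_{j,\Omega}$ be the projection of $f$ onto the intersection of this slab with a dyadic cube $\Omega$ of side $2^j$. Each box meets at most $2^d$ cubes, and conversely. Hence
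\[
\sup_{2^j\le R<2^{j+1}}\|Z_Rf\|_{L^2(\T^d)}^2=\sup_{2^j\le R<2^{j+1}}\sum_k|\Delta_{k,R}f|^2\lesssim\sum_\Omega|S^*f_{j,\Omega}|^2 .
\]
The slabs overlap $O(\log N_1)$ times. Summing over $j$ and using \eqref{rays} proves (b).

For (c), divide the integers $j$ into residue classes modulo $H=\lceil\log_2N_1\rceil+4$. Let $T_bf$ be the supremum of $\|\overline Z_Rf\|_{L^2(\T)}$ over the $R$ whose index $j$ lies in class $b$. Within a class the slabs are disjoint, so $T_b$ has norm $O(1)$ on $L^2$. It satisfies \eqref{grand} with $s=2$ by Lemma~\ref{riem}(a). For compactly supported $f$, Lemma~\ref{tail} and Chebyshev's inequality give
\[
|\{\max_bT_bf>eCq\}|\le|\{M_2f>1\}|+He^{-q}\|f\|_2^2 .
\]
Take $q=4+\log H$. Homogeneity and Fatou's lemma complete the proof. \qed

\subsection{Proof of Proposition \ref{max}(a)}

We use induction on $d$. By density and monotone convergence, assume that $\mathcal Ff\in C_c^\infty$ and $R<2^L$, for an arbitrary fixed integer $L$. Put $U(x,R)=Z_Rf(x,\cdot)\in L^s(\T^d)$, and note that $U(x,R)\to0$ as $R\to0$. We shall approximate $U(x,R)$ by averages over selected intervals of $R$. The number of these averages, suitably weighted, is polynomial in $N$, while each has exponential tails.

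\medskip\noindent\emph{Step 1: an exceptional set.}
Call a pair $(a,i)\in\mathcal A\times\{1,\dots,d\}$ a type. There are $B=d(4N)^d$ types. For an interval $J$, let $D_{a,i}(J)$ be the projection of $f$ onto the set where $\xi_i/a_i=\max_l\xi_l/a_l\in J$. Then
\begin{equation}\label{inc}
\|U(x,R')-U(x,R)\|\le\sum_{a,i}|D_{a,i}([R,R'))(x)| .
\end{equation}
Fix $r>\max(2,p')$. Let $V_{a,i}=\sup(\sum_l|D_{a,i}(J_l)|^r)^{1/r}$, over families of disjoint intervals. Let $V'_{a,i}$ be the supremum over $u\in\R$ of the modulus of the projection of $f$ onto
\[
\Gamma_{a,i,u}=\{\xi:(\xi_i-u)/a_i>\max_{l\ne i}\xi_l/a_l\}.
\]
When $d=1$ this set is $\R$.

Half-space projections are uniformly bounded on $L^p$. The variation norm theorem in $x_i$ thus gives $\|V_{a,i}\|_p\lesssim\|f\|_p$. Split $f$ according to which $l\ne i$ attains the last maximum. On each piece, $V'_{a,i}$ is bounded by a Carleson operator in one direction, so $\|V'_{a,i}\|_p\lesssim\|f\|_p$ as well. Put $V=\sum_{a,i}(V_{a,i}+V'_{a,i})$. Then $\|V\|_p\lesssim B\|f\|_p$.

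Let $g_i$ be the maximal function of the proposition taken in the $d-1$ variables other than $x_i$, with $g_1=|f|$ when $d=1$. Define
\[
G=\{x:\ M^iV(x)\le B\text{ and }M^i_sg_i(x)\le1\text{ for all }i\}.
\]
By induction and $s<p$,
\begin{equation}\label{Gc}
|\R^d\setminus G|\lesssim(\log N)^{(d-1)p}\|f\|_p^p .
\end{equation}

If $J'\subset J$, the spectrum of $D_{a,i}(J')$ in $x_i$ lies in an interval of length $\Lambda=2N|J|$. After a modulation, this function is reproduced by a Schwartz kernel of scale $1/\Lambda$. Moving $x_i$ by $h$, with $|h|\le1/\Lambda$, therefore changes its modulus by $O(\Lambda|h|M^iV(x))$. We may thus fix a power of two $\gamma\asymp B^{-3}$ such that
\begin{equation}\label{persist}
x\in G,\ \ |D_{a,i}(J')(x)|>\frac1B\quad\Longrightarrow\quad\inf_{|h|\le\gamma/|J|}|D_{a,i}(J')(x+he_i)|>\frac1{2B},
\end{equation}
where $e_i$ is the $i$th unit vector.

\medskip\noindent\emph{Step 2: selection.}
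Fix a type $(a,i)$ and a line parallel to $e_i$. Consider dyadic intervals $I$ in the line and $J\subset[0,2^L)$ with $|I||J|=\gamma$. Put $\ell=B^2/|J|$, and let $I^*$ be concentric with $I$ and of length $3\ell$. Call $(I,J)$ a tile if
\[
\int_IV\le B|I|\qquad\text{and}\qquad\int_{I^*}g_i^s\le|I^*| .
\]
Both conditions hold if $I$ meets $G$.

Examine the tiles in order of increasing $|J|$. Select $(I,J)$ if there is an interval $J'\subset J$, called a witness, such that
\begin{itemize}
\item $\inf_I|D_{a,i}(J')|>1/(2B)$, and
\item $J'$ is disjoint from $J_0$ for every selected tile $(I_0,J_0)$ with $I_0\supsetneq I$.
\end{itemize}
The induction has a starting point, since $|D_{a,i}(J')|\le C_{f,N}|J'|$ excludes short intervals. Witnesses can be taken with rational endpoints, so the selection depends measurably on the line.

The selected tiles with $x\in I$ have pairwise disjoint witnesses. Their number is therefore at most $(2BV(x))^r$, and is zero unless $V(x)>1/(2B)$. Also $V\le2B$ on at least half of each $I$. It follows that
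\begin{equation}\label{count}
\sum_{(I,J)\text{ selected}}|I|\le2(4B^2)^r(2B)^p\int_{\text{line}}V^p .
\end{equation}

\medskip\noindent\emph{Step 3: replacing $R$ by an average.}
The \emph{relatives} of a dyadic interval are its two children and its neighbours of equal length in $[0,2^L)$. For an interval $J$, let $\varrho_J$ be the affine copy of a fixed smooth probability density, supported in the right half of $J$. Put $U_J(x)=\int U(x,R)\varrho_J(R)\,dR$.

Fix $x\in G$. Let $\mathcal J$ be the finite family of intervals $J$ for which some tile $(I,J)$ with $x\in I$ was selected, for any type. We claim that
\begin{equation}\label{approx}
\sup_R\|U(x,R)\|\le1+\max\big\{\|U_{\tilde J}(x)\|:\ \tilde J\text{ is a relative of a member of }\mathcal J\big\},
\end{equation}
where an empty maximum is zero.

Given $R$, let $J^*\subset[0,2^L)$ be the largest dyadic interval containing $R$ such that no $J\in\mathcal J$ satisfies $R\in J\subset J^*$. Then $J^*\notin\mathcal J$. Either $J^*=[0,2^L)$ or its parent lies in $\mathcal J$. Remove from $J^*$ all members of $\mathcal J$ that it contains, and let $H$ be the remaining component containing $R$.

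For every type and every interval $J'\subset H$ we have $|D_{a,i}(J')(x)|\le1/B$. Otherwise, by \eqref{persist}, $J'$ would be a witness for the tile $(I,J^*)$ with $x\in I$, and $J^*$ would lie in $\mathcal J$. By \eqref{inc}, any two values of $U(x,\cdot)$ on $H$ are therefore within distance 1.

If $H=[0,2^L)$, then $\|U(x,R)\|\le1$. If $H=J^*\ne[0,2^L)$, then $H$ is itself a relative of a member of $\mathcal J$. In the remaining case $H$ abuts one or two maximal removed intervals. Let $J_0$ be a shortest one. Both endpoints of $H$ are multiples of $|J_0|$, so $H$ contains a neighbour of $J_0$. This proves \eqref{approx}.

\medskip\noindent\emph{Step 4: the averages are local.}
Let $(I,J)$ be a selected tile whose type has direction $i$, and let $\tilde J$ be a relative of $J$. The multiplier of $U_{\tilde J}$ is $\sum_{a\in\mathcal A}\pm e^{\ii k\cdot\theta}\mu_a(\xi)$, where $k$ is determined by $a$ and
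\[
\mu_a(\xi)=\int_{\max_l\xi_l/a_l}^\infty\varrho_{\tilde J}(R)\,dR .
\]
This function is Lipschitz, and almost everywhere
\[
\frac{d}{du}\mu_a(\xi-ue_i)=\frac1{a_i}\,\varrho_{\tilde J}\Big(\frac{\xi_i-u}{a_i}\Big)\one_{\Gamma_{a,i,u}}(\xi).
\]
The right side is a bump in $\xi_i$ of height $O(1/|J|)$, multiplied by an indicator controlled by $V'_{a,i}$. Applied to $f$, it gives a function bounded by $C|J|^{-1}M^iV$. Summing over $a$, we see that multiplying the kernel of $U_{\tilde J}$ by $e^{\ii ut_i}$ changes $U_{\tilde J}$ by $O(B^2|u|/|J|)=O(\ell|u|)$ on $G$.

Let $U^\ell_{\tilde J}$ be obtained by multiplying that kernel by $\chi(t_i/\ell)$. Fourier inversion of $\chi$, with $\chi(0)=1$, gives
\begin{equation}\label{loc}
\|U_{\tilde J}(x)-U^\ell_{\tilde J}(x)\|\lesssim1\qquad(x\in G).
\end{equation}

\medskip\noindent\emph{Step 5: exponential tails.}
On the line containing $I$, let $F_R$ be the result of applying $Z_R$ to $f$ in the other $d-1$ variables. Then $\|F_R\|\le g_i$. For $x\in I$,
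\[
U^\ell_{\tilde J}(x)=\int Z_R^\ell(F_R\one_{I^*})(x)\,\varrho_{\tilde J}(R)\,dR .
\]
Here $R\ge|J|/4\ge1/\ell$. For $q\ge2s$, Lemma~\ref{riem}(b) and Jensen's inequality yield
\[
\int_{I\cap G}\|U^\ell_{\tilde J}\|^q\le(Cq)^q|I^*|\lesssim(Cq)^qB^5|I| .
\]
Thus $\|U^\ell_{\tilde J}\|\le eCq$ on $I\cap G$, apart from a set of length $O(e^{-q}B^5|I|)$. Sum over relatives and selected tiles using \eqref{count}, integrate over lines, and sum over types. With \eqref{approx} and \eqref{loc}, this gives
\[
|\{x\in G:\sup_R\|U(x,R)\|>C'q\}|\le e^{-q}B^{C'}\|f\|_p^p .
\]
Choose $q=2s+C'\log B$ and add \eqref{Gc}. By homogeneity, the maximal operator has weak type $(p,p)$ with norm $O((\log N)^d)$. This holds for every $p\in(s,\infty)$, so Marcinkiewicz interpolation gives the strong bound and completes the induction. \qed

\subsection{Proof of Theorem \ref{neg}}

It suffices to prove the following statement.
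\begin{quote}
$(\ast)$ For every $A>1$ there is a real measurable $f$, supported in $[-3,3]^d$ and with $|f|\le1$, such that $T_\omega f>A$ on a subset of $[0,1]^d$ of measure greater than $1-1/A$.
\end{quote}
Indeed, the kernels are bounded, so $T_\omega f(y)$ is lower semicontinuous in $f\in L^1$. We may therefore take $f$ in $C_0((-3,3)^d)$, and the inequality in $(\ast)$ defines an open subset of that space. This subset is dense: $T_\omega g$ is bounded for $g\in C_c^\infty$ by Lemma~\ref{basic}, and we can add to $g$ a small multiple of a function from $(\ast)$ with much larger $A$. Baire's theorem gives a continuous $f$ with $T_\omega f=\infty$ almost everywhere on $[0,1]^d$. Adding a smooth bump and normalizing gives a density $m$ with the same property.

Suppose that at such a point $\sup_R|m_{R,\phi}(y)|$ were finite for each $\phi$. The set $\Phi_\omega$ is complete for $\|\cdot\|_\omega$, so by Baire's theorem this supremum would be bounded on a relative ball. Now $\Phi_\omega$ is bounded and convex, and $m_{R,\phi}(y)$ is a polynomial of degree at most $d$ along segments. The bound would extend to all of $\Phi_\omega$, a contradiction. Since $|m_{R,\phi}|\le R^d$, the unbounded values occur as $R\to\infty$.

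\medskip\noindent\emph{Proof of $(\ast)$ for $d=1$.}
Fix $1\le j_0<j_1$. We organize the positions of binary digits recursively. A \emph{$j$-block} consists, in order, of three sign positions, $2^j$ test positions, a $(j-1)$-string, and two spare positions. The inner string is empty when $j=j_0$. A \emph{$j$-string} consists of $4^{2^j}$ consecutive $j$-blocks. Its length $\ell_j=4^{2^j}(2^j+5+\ell_{j-1})$ is at most $2^{2^{j+3}}$, by induction. Arrange the first $\ell_{j_1}$ positions as a $j_1$-string.

For $x\in[0,1)$, a block \emph{succeeds} if its third sign digit is 1 and all its test digits are 0. Start a walk at the first $j_1$-block. After a success, move to the first block of the inner string. After a failure, move to the next block of the same string. Stop if the required block does not exist. Let $f(x)$ be the product of $r_l(x)$ over the sign positions $l$ of all visited blocks, with $r_l$ as in the proof of Theorem~\ref{opt}. Put $f=0$ outside $[0,1)$.

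Call $y$ good if its walk succeeds at every level, and never does so in the last block of a string. The points that are not good have measure at most
\[
\sum_{j\ge j_0}\exp\big(-(4^{2^j}-1)2^{-2^j-1}\big),
\]
which tends to zero as $j_0\to\infty$. Fix a good $y$. Let $b$ be the last test position of its successful $j_0$-block, and put $h=2^{-b}$ and $R=2\pi/h$. This one value of $R$ will serve all levels. Divide the circle $\R/h\Z$ into its four dyadic quarters. Let $\chi_0$ be the indicator of the quarter opposite to the one containing $y$. It depends only on digits $b+1$ and $b+2$.

Fix a level $j$. Suppose that the successful $j$-block $\mathcal B$ of $y$ occupies positions $a+1,\dots,a'$, and that the string containing $\mathcal B$ ends at position $e$. Then $a+3+2^j\le b\le a'-2$ and $a'<e$. Let $\psi$ be the product of signs obtained by starting the walk at the block after $\mathcal B$. It depends only on digits $a'+1,\dots,e$, and changes sign with digit $a'+1$. Define the $h$-periodic function
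\[
w(x)=\chi_0(x)\,\psi(x)\operatorname{dist}(2^ex,\Z).
\]
It is bounded by 1, is $2^e$-Lipschitz, and vanishes within $h/4$ of $y$. It has mean zero on every dyadic interval of length $2^{-a'}$. We claim that, for large $j_0$,
\begin{equation}\label{gain}
\Big|\int\frac{w(x)f(x)}{y-x}\,dx\Big|\gtrsim2^j .
\end{equation}
Let $Q$ and $I$ be the dyadic intervals containing $y$ of lengths $2^{-a-2}$ and $2^{-a-3-2^j}$. Since $\mathcal B$ succeeds, $I$ begins at the midpoint of $Q$. We split the integral into three parts.

\smallskip\noindent\emph{Outside $Q$.} The product $wf$ has mean zero on every dyadic interval of length $2^{-a}$. To see this, fix the first $a$ digits of $x$. They determine which of three cases occurs.
\begin{itemize}
\item The walk visits $\mathcal B$. Changing digit $a+1$ then reverses the sign of $f$ and leaves $w$ unchanged.
\item The walk visits no block that begins after position $a$. Then $f$ is constant, and $w$ has mean zero.
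\item The walk fails in a higher-level block containing $\mathcal B$ and moves on to the next block. That block begins at a position $a''+1$ with $a''\ge e+2$. On a dyadic interval of length $2^{-a''}$, the function $w$ is affine, while $f$ is $r_{a''+1}r_{a''+2}$ times a function independent of those two digits. The integral of their product is zero.
\end{itemize}
Since $y$ is at distance at least $|Q|/4$ from $\R\setminus Q$, this cancellation and the smoothness of $1/(y-x)$ bound the integral outside $Q$ by a constant.

\smallskip\noindent\emph{On $I$.} Here the walk ends inside $\mathcal B$, so $f$ depends only on the first $a'$ digits. Thus $wf$ has mean zero on the dyadic subintervals of length $2^{-a'}\le h/4$. It also vanishes within $h/4$ of $y$. The contribution is again $O(1)$.

\smallskip\noindent\emph{On $Q\setminus I$.} Here the walk visits $\mathcal B$ and fails, so $f=\pm r_{a+3}\psi$ with a fixed sign. Also $r_{a+3}(x)/(y-x)=1/|y-x|$. Up to the fixed sign, the integrand is $\chi_0(x)\operatorname{dist}(2^ex,\Z)/|y-x|\ge0$. The numerator has mean $1/16$ on each of the $2^{2^j}$ dyadic intervals of length $|I|$ in the left half of $Q$. The contribution is therefore at least $\frac1{16}\sum_{l=1}^{2^{2^j}}(l+1)^{-1}\gtrsim2^j$. This proves \eqref{gain}.

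\smallskip
Put $\psi_j(t)=\pm w(y-t/R)$, with the sign that makes $f_{R,\psi_j}(y)$ positive. This function is cyclic, has mean zero, is bounded by 1 and vanishes on $[-\pi/2,\pi/2]$. Its Lipschitz constant is at most $2^{e-b}\le2^{\ell_j}\le1/\delta_j$, where $\delta_j=2^{-2^{2^{j+3}}}$.

The failure of $(D_0)$ means that $\sum_j2^j\omega(\delta_j)=\infty$. With $c_j$ from Lemma~\ref{glue}, we have $\|\sum_{j=j_0}^{j_1}c_j\psi_j\|_\omega\lesssim1$. Lemma~\ref{basic}, linearity in $\phi$ and \eqref{gain} give
\[
T_\omega f(y)\gtrsim\sum_{j=j_0}^{j_1}2^jc_j
\]
at every good point. Choosing first $j_0$ and then $j_1$ large proves $(\ast)$.

\medskip\noindent\emph{Proof of $(\ast)$ for $d\ge2$.}
We use a band-limited form of Fefferman's function $e^{\ii\lambda x_1x_2}$. Fix $\zeta\in C_c^\infty(-2,2)$ equal to 1 on $[-1,1]$. For large $\lambda$, let $g$ be obtained from $\one_{[-2,2]}$ by the multiplier $\zeta(\xi/\lambda)$, and put
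\[
f(x)=e^{\ii(\lambda^2x_1+\lambda^4x_2)}\Big(\prod_{i\ge3}g(x_i)\Big)\,\lambda\iint e^{\ii\lambda(x_1v_1+x_2v_2-v_1v_2)}\zeta(v_1)\zeta(v_2)\,dv_1dv_2 .
\]
Integrating first in $v_1$ or in $v_2$ shows that $|f|\lesssim1$. It also shows that $f(x)=O((\lambda|x|)^{-l})$ outside $[-3,3]^d$, for every $l$.

Given $y\in[0,1]^d$, let $k$ be the integer nearest to $(\lambda^4+\lambda y_1)/(\lambda^2+\lambda y_2)$, and put $R=(\lambda^4+\lambda y_1)/k$. Then $k\asymp\lambda^2$ and $R=\lambda^2+\lambda y_2+\delta$ with $|\delta|\le1$. For a small absolute constant $c$ and $\epsilon=c\,\omega(\lambda^{-2})$, concavity of $\omega$ gives
\[
\phi(t)=\pi^{-1}\big[\sin t+\epsilon(\sin((k+1)t)-\sin(kt))\big]\in\Phi_\omega .
\]
On the spectrum of $f$, the multiplier of $f\mapsto f_{R,\phi}$ is $\epsilon\,\one\{\xi_1<R,\ \xi_2>kR\}$. Substitute $u=y_2-v_1$ and $v=v_2-y_1$. Since $g\to1$ uniformly on $[0,1]$,
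\[
|f_{R,\phi}(y)|\asymp\epsilon\lambda\Big|\int_{-\delta/\lambda}^\infty\zeta(y_2-u)\int_0^\infty e^{\ii\lambda uv}\zeta(y_1+v)\,dv\,du\Big| .
\]
The inner integral is $O(1)$, and equals $\ii/(\lambda u)+O((\lambda u)^{-2})$ for $u\ge1/\lambda$. Hence $|f_{R,\phi}(y)|\gtrsim\omega(\lambda^{-2})\log\lambda$ throughout $[0,1]^d$. By hypothesis this lower bound is unbounded in $\lambda$.

The kernel is at most $R^d=O(\lambda^{2d})$, so restricting $f$ to $[-3,3]^d$ changes $f_{R,\phi}(y)$ by $o(1)$. Finally, averaging over $\vartheta$ gives a phase such that $|\operatorname{Re}(e^{\ii\vartheta}f_{R,\phi}(y))|\gtrsim|f_{R,\phi}(y)|/A$ outside a set of measure less than $1/A$. A constant multiple of $\operatorname{Re}(e^{\ii\vartheta}f)\one_{[-3,3]^d}$ then satisfies $(\ast)$ for suitable $\lambda$. \qed

\end{document}
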